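\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{{\mathbb R}}
\newcommand{\bone}{{\mathbf 1}}
\newcommand{\la}{\lambda}
\newcommand{\sK}{{\mathcal K}}

\begin{document}

\title{\Large A Short Proof of the Equivalence of Whitt's and Kang-Ramanan's Fluid Models for $G_t/GI/N+GI$ Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two fluid models describe the non-idling $G_t/GI/N+GI$ queue through elapsed service and patience times: the two-parameter model of Whitt (2006) and the measure-valued model of Kang and Ramanan (2010). Kang and Pang (2015) showed that they are equivalent when the arrival process, the service and patience time distributions and the initial contents have densities. We give a short, self-contained proof in the same setting. It rests on one product formula, which represents both models, and on the vanishing of a derivative at an extremum. The arrival rate may vanish. In that case the non-idling constraint has to be read as part of Whitt's model, as we show by an example. In a separate section, one contraction argument shows that, under the same assumptions, each model has exactly one solution.
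\end{abstract}

{\it Keywords}: many-server queues with abandonment, time-varying arrivals, two-parameter fluid model, measure-valued fluid model, elapsed times

\section{Introduction}\label{secIntro}

Call centers are commonly modeled as queues with many servers and impatient customers, and their service and patience times are often far from exponential; see \cite{B05,GKM03}. The $G_t/GI/N+GI$ queue allows general distributions for both, together with a time-varying arrival rate. Its $N$ servers take customers in order of arrival and are never idle while someone waits. For large $N$ the queue is approximated by a deterministic fluid model, which has been formulated in several ways.

Whitt \cite{WW06} describes the fluid in service and in queue by densities in the elapsed time. These obey two evolution equations, and boundary conditions prescribe the rate of entry into service in each of three regimes. Liu and Whitt \cite{LW12} extended the model to time-varying staffing. Kang and Ramanan \cite{KR10}, building on Kaspi and Ramanan \cite{KaR11}, use measures instead. They prescribe no entry rate, and close their equations by mass balance and non-idling. Zu\~niga \cite{Zu14} extended this model to distributions without densities. Models tracking residual times were developed by Zhang \cite{Zhang} and by Long and Zhang \cite{LZ}.

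Kang and Pang \cite[Theorem 2.1]{KP} proved that existence and uniqueness for Whitt's model is equivalent to existence and uniqueness for Kang-Ramanan's model. Theirs is the only earlier proof we know. In each direction it treats the servers and the queue separately, splits the fluid into initial content and later arrivals, and computes cumulative outflows from the resulting formulas. It also draws on two outside results: the argument of \cite{KaR11} for the rate of entry into service, and \cite[Corollary 4.2]{KR10} for discontinuous test functions.

We reprove their theorem, as a bijection between solutions (Theorem \ref{thmEq}), under the same assumption that the input data have densities. The proof consists of two observations.
\begin{enumerate}
\item Regard the initial fluid as having entered at negative times. Then Whitt's two evolution equations and Kang-Ramanan's two measure-valued equations all make the same statement: the density at time $t$ and age $x$ is the entry rate at time $t-x$ multiplied by the probability of surviving to age $x$ (Lemma \ref{lemProd}).
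\item A full service station is at a maximum of its content, and an empty queue is at a minimum of its content. The first-order conditions at these extrema give Whitt's boundary condition (Lemma \ref{lemRate}).
\end{enumerate}
After this, the equations of the two models match one by one. We need no piecewise formulas for the densities, no separate computation of departures and abandonments, and neither of the outside results. Two further inputs of the proof in \cite{KP} also drop out: positivity of the arrival rate, and equality of the queue boundaries of the two models. Positivity is used there to deduce non-idling in Whitt's model. We write non-idling into the definition. This changes nothing for positive arrival rates, and the theorem can fail without it when the rate vanishes (Remark \ref{remIdle}).

The ingredients are not new. The correspondence between the models is that of \cite{KP}. The product formula is the classical solution of the McKendrick equation along characteristics, and Long and Zhang \cite[(4.6)]{LZ} extend the arrival rate to negative times in the same way to compare elapsed with residual times. The formula for the entry rate, and the idea of obtaining it by differentiating the balance equations, come from \cite[(3.12)]{KaR11}, where there is no abandonment. Our contribution is to reduce the whole equivalence to these two facts, each proved in a few lines. We do not treat the separate results of \cite[Section 3]{KP} on Zhang's model.

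The main application in \cite{KP} is existence and uniqueness for Whitt's model, which is obtained by quoting \cite{KR10,Kang}. To make this application self-contained too, we prove it directly, with no condition on the hazard rates (Theorem \ref{thmWP}). The proof of the equivalence does not use this result.

\vspace{0.1in}
{\it Organization of the paper.} Section \ref{secModels} states the two models and the two theorems. Section \ref{secEq} proves the equivalence, and Section \ref{secWP} proves existence and uniqueness.

\vspace{0.1in}
{\it Notation.} Let $\RR_+=[0,\infty)$, $u^+=u\vee0$, $u^-=(-u)^+$ and $\inf\emptyset=\infty$. For a measure $\mu$ on $\RR_+$, write $\langle\psi,\mu\rangle=\int\psi\,d\mu$, and denote its total mass by $|\mu|$ or $\mu[0,\infty]$. All functions are Borel. Densities and rates may equal $+\infty$ on null sets, and $0\cdot\infty=0$. Absolute continuity always refers to compact intervals. For an absolutely continuous function $\varphi$,
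\begin{equation}\label{comp}
\varphi(0)\le0\ \text{ and }\ \varphi'\le0\text{ a.e.\ on }\{\varphi>0\}\quad\Longrightarrow\quad\varphi\le0 .
\end{equation}
Indeed, if $\varphi(t)>0$, integrating $\varphi'$ from the last zero of $\varphi$ before $t$ gives a contradiction.

\section{Fluid models tracking elapsed times}\label{secModels}

Both models take the following {\it input data}, on which nothing more is assumed.

The arrival rate $\la\ge0$ is locally integrable on $\RR_+$, and $E(t)\doteq\int_0^t\la(s)\,ds$. The service and patience time distributions $G^s$ and $G^r$ have densities $g^s$ and $g^r$. For either distribution we omit the superscript and put
\[
\bar G\doteq1-G,\qquad H\doteq\inf\{x:G(x)=1\},\qquad h\doteq g/\bar G\ \text{ on }[0,H).
\]
We take $g=h=0$ on $[H,\infty)$, so that $h\bar G=g$ everywhere.

The initial contents in service and in queue have integrable densities $b_0\ge0$ and $q_0\ge0$, which vanish outside $[0,H^s)$ and $[0,H^r)$, respectively. Their integrals $B_0$ and $Q_0$ satisfy $B_0\le1$ and $Q_0(1-B_0)=0$. We set
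\[
\nu_0(dx)\doteq b_0(x)\,dx,\qquad\eta_0(dx)\doteq q_0(x)\,dx,\qquad X(0)\doteq B_0+Q_0 .
\]
Non-idling can be written in two ways: for numbers $B,Q\ge0$ and $X$,
\begin{equation}\label{idle}
X=B+Q,\ \ B\le1,\ \ Q(1-B)=0\quad\Longleftrightarrow\quad B=X\wedge1,\ \ Q=(X-1)^+ .
\end{equation}
Thus our initial states are those of \cite[Theorem 2.1]{KP}, namely the elements of the set $\mathcal S_0$ defined there that have densities.

\subsection{Whitt's two-parameter fluid model}

Here $b(t,x)$ and $q(t,x)$ are the densities at time $t$ of fluid that has spent time $x$ in service and in queue. A third density $\tilde q(t,x)$ describes the {\it potential queue}, in which fluid stays until its patience expires, whether or not it has been served. All three are nonnegative and integrable in $x$. The density $b$ vanishes for $x\ge H^s$, and $q$ and $\tilde q$ vanish for $x\ge H^r$. Put
\begin{align*}
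B(t,y)&\doteq\int_0^yb(t,x)\,dx,& B(t)&\doteq B(t,\infty),&\sigma(t)&\doteq\int_0^\infty h^s(x)b(t,x)\,dx,\\
Q(t,y)&\doteq\int_0^yq(t,x)\,dx,& Q(t)&\doteq Q(t,\infty),&\alpha(t)&\doteq\int_0^\infty h^r(x)q(t,x)\,dx .
\end{align*}
The functions $\sigma$ and $\alpha$ are the rates of service completion and of abandonment.

\begin{definition}\label{defW}
A pair $(B(t,y),Q(t,y))$ {\it solves Whitt's model} if it arises from densities $b,q,\tilde q$ with $b(0,\cdot)=b_0$ and $q(0,\cdot)=\tilde q(0,\cdot)=q_0$ a.e., such that the following hold for all $t\ge0$.

$(i)$ For $(f,G)=(b,G^s)$ and for $(f,G)=(\tilde q,G^r)$,
\begin{equation}\label{evol}
f(t+u,x+u)=f(t,x)\,\frac{\bar G(x+u)}{\bar G(x)},\qquad 0\le x<H,\ u>0 .
\end{equation}

$(ii)$ For some $w(t)\in[0,\infty]$, we have $q(t,x)=\tilde q(t,x)\bone_{\{x\le w(t)\}}$ for all $x>0$.

$(iii)$ $B(t)\le1$ and $Q(t)(1-B(t))=0$.

$(iv)$ The boundary values are $\tilde q(t,0)=\la(t)$ and $b(t,0)=\kappa(t)$, where
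\begin{equation}\label{kappa}
\kappa(t)\doteq\begin{cases}\la(t)&\text{if }B(t)<1,\\
\la(t)\wedge\sigma(t)&\text{if }B(t)=1,\ Q(t)=0,\\
\sigma(t)&\text{if }B(t)=1,\ Q(t)>0,\end{cases}
\end{equation}
together with
\begin{equation}\label{qzero}
q(t,0)=\begin{cases}0&\text{if }B(t)<1,\\
\la(t)-\la(t)\wedge\sigma(t)&\text{if }B(t)=1,\ Q(t)=0,\\
\la(t)&\text{if }Q(t)>0.\end{cases}
\end{equation}

$(v)$ $Q_0+E(t)=Q(t)+\int_0^tb(s,0)\,ds+\int_0^t\alpha(s)\,ds$.
\end{definition}

\begin{remark}
(Conventions.) This is \cite[Definition 2.1]{KP} with its conventions made explicit. The second part of $(iii)$ is not displayed there. It says that the cases in \eqref{qzero} do not overlap; see Remark \ref{remIdle}. Condition $(ii)$ omits $x=0$, where it would contradict $(iv)$ whenever $B(t)<1$ and $\la(t)>0$. The value $w(t)=\infty$ is needed when $q_0$ has unbounded support.
\end{remark}

\subsection{Kang-Ramanan's measure-valued fluid model}

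The state is now a triple $(\eta_t,\nu_t,X(t))$ with the initial value given above. The finite nonnegative measures $\eta_t$ on $[0,H^r)$ and $\nu_t$ on $[0,H^s)$ record elapsed times in the potential queue and in service, and $X(t)$ is the total content of the system. Put
\begin{align*}
B(t)&\doteq|\nu_t|,&\sigma(t)&\doteq\langle h^s,\nu_t\rangle,&D(t)&\doteq\int_0^t\sigma(s)\,ds,\\
Q(t)&\doteq(X(t)-1)^+,&\alpha(t)&\doteq\int_{[0,\chi(t)]}h^r\,d\eta_t,&R(t)&\doteq\int_0^t\alpha(s)\,ds,
\end{align*}
where $\chi(t)\doteq\inf\{x\in[0,H^r):\eta_t[0,x]\ge Q(t)\}$. The cumulative entry into service is
\begin{equation}\label{Kdef}
K(t)\doteq B(t)-B_0+D(t).
\end{equation}
We have reused the letters $B,Q,\sigma,\alpha$. The proofs check that their two meanings agree.

\begin{definition}\label{defKR}
(\cite[Definition 2.2]{KP}.) The triple $(\eta,\nu,X)$ {\it solves Kang-Ramanan's model} if $D$ and $R$ are finite, $K$ has locally bounded variation, and the following hold for all $t\ge0$. For $(\mu,G,A)=(\eta,G^r,E)$ and for $(\mu,G,A)=(\nu,G^s,K)$, and for every bounded continuous $\psi$,
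\begin{equation}\label{transp}
\langle\psi,\mu_t\rangle=\int_{[0,H)}\psi(x+t)\frac{\bar G(x+t)}{\bar G(x)}\,\mu_0(dx)+\int_{[0,t]}\psi(t-u)\bar G(t-u)\,dA(u).
\end{equation}
Moreover,
\begin{align}
Q_0+E(t)&=Q(t)+K(t)+R(t),\label{bal}\\
B(t)&=X(t)\wedge1.\label{BX}
\end{align}
\end{definition}

We can now state the theorem of Kang and Pang, in a form that includes Propositions 4.1 and 4.2 of \cite{KP}. It is proved in Section \ref{secEq}.

\begin{theorem}\label{thmEq}
For any input data as above, the formulas
\begin{equation}\label{map}
B(t,y)=\nu_t[0,y],\qquad Q(t,y)=\eta_t[0,y\wedge\chi(t)]
\end{equation}
define a bijection from the solutions in Definition \ref{defKR} onto the solutions in Definition \ref{defW}. In particular, existence holds for one model if and only if it holds for the other, and the same is true of uniqueness.
\end{theorem}

The next result is proved in Section \ref{secWP}.

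\begin{theorem}\label{thmWP}
For any input data as above, each of the models in Definitions \ref{defW} and \ref{defKR} has exactly one solution.
\end{theorem}

\begin{remark}
(Earlier results on existence and uniqueness.) We claim no novelty for the statement of Theorem \ref{thmWP}. For the measure-valued model, uniqueness is proved in \cite{KR10,Zu14}, and existence is obtained there from a limit of stochastic systems, with conditions on the hazard rates in \cite{KR10} and for more general distributions in \cite{Zu14}. Direct proofs were given by Kang \cite{Kang} for locally bounded $h^r$ and by Long and Zhang \cite{LZ} for Lipschitz $G^r$. Kang \cite{KangMC} treats a multiclass model by a fixed point method. For Whitt's model, \cite{LW12} assumes smooth data and alternating intervals of overload and underload.
\end{remark}

\section{Proof of Theorem \ref{thmEq}}\label{secEq}

The first lemma serves for the servers and for the potential queue, in both directions.

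\begin{lemma}\label{lemProd}
Let $G$ be $G^s$ or $G^r$, let $f_0\ge0$ be integrable and vanish outside $[0,H)$, and let $a\ge0$ be locally integrable on $\RR_+$, with $A(t)\doteq\int_0^ta(u)\,du$. Extend $a$ by $a(-x)\doteq f_0(x)/\bar G(x)$ for $x>0$, where $0/0=0$, and put
\begin{equation}\label{prod}
f(t,x)\doteq\bar G(x)\,a(t-x),\qquad\mu_t(dx)\doteq f(t,x)\,dx .
\end{equation}
\begin{enumerate}
\item[(a)] $f$ is the only solution of \eqref{evol} that vanishes for $x\ge H$ and satisfies $f(t,0)=a(t)$ for $t\ge0$ and $f(0,x)=f_0(x)$ for $x>0$.
\item[(b)] $\mu$ is the only solution of \eqref{transp} with $\mu_0(dx)=f_0(x)\,dx$.
\item[(c)] $|\mu_t|+\int_0^t\langle h,\mu_s\rangle\,ds=|\mu_0|+A(t)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Equation \eqref{evol} says that $f/\bar G$ is constant along the lines $t-x=\text{const}$ in the strip $t\ge0$, $0\le x<H$. Each such line has exactly one point in the strip with $t=0$ or $x=0$.

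(b) Substitute $u=-x$ in the first integral of \eqref{transp}. The right side becomes $\int_{-\infty}^t\psi(t-u)\bar G(t-u)a(u)\,du=\int_0^\infty\psi(x)f(t,x)\,dx$. Bounded continuous functions determine a finite measure.

(c) For $u\le t$ we have $\bar G(t-u)+\int_{u^+}^tg(s-u)\,ds=\bar G(u^-)$. Multiply by $a(u)$, integrate over $u\in(-\infty,t]$, and use Tonelli's theorem and $g=h\bar G$.
\end{proof}

The second lemma produces Whitt's boundary condition.

\begin{lemma}\label{lemRate}
Let $\sigma,\alpha\ge0$ be any locally integrable functions, and put
\[
X(t)=X(0)+\int_0^t(\la-\sigma-\alpha)(s)\,ds,\qquad B=X\wedge1,\qquad Q=(X-1)^+ .
\]
Suppose that $\alpha(t)=0$ whenever $Q(t)=0$. Then, with $\kappa\ge0$ given by \eqref{kappa},
\[
B(t)-B(0)+\int_0^t\sigma(s)\,ds=\int_0^t\kappa(s)\,ds,\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
The functions $B$ and $Q$ are absolutely continuous and add up to $X$. So at almost every $t>0$ both are differentiable and
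\[
B'(t)+\sigma(t)=\la(t)-\alpha(t)-Q'(t).
\]
If $B(t)=1$, then $B$ has a maximum at $t$, and the left side equals $\sigma(t)$. If $Q(t)=0$, then $Q$ has a minimum at $t$, and the right side equals $\la(t)$. Since $B(t)<1$ implies $Q(t)=0$, the common value is $\kappa(t)$ in all three cases of \eqref{kappa}. Now integrate.
\end{proof}

If $\eta_t$ has a density, then $y\mapsto\eta_t[0,y]$ rises continuously from $0$ to $|\eta_t|$, so that
\begin{equation}\label{quant}
Q(t)\le|\eta_t|\quad\Longrightarrow\quad\eta_t[0,\chi(t)]=Q(t).
\end{equation}

\begin{prop}\label{propKW}
If $(\eta,\nu,X)$ solves Kang-Ramanan's model, then the pair \eqref{map} solves Whitt's model, and $X(t)=B(t,\infty)+Q(t,\infty)$.
\end{prop}

\begin{proof}
By Lemma \ref{lemProd}(b) with $(G,f_0,a)=(G^r,q_0,\la)$, the measure $\eta_t$ has a density $\tilde q(t,\cdot)$ of the form \eqref{prod}. Hence $Q(t)=0$ implies $\chi(t)=0$ and $\alpha(t)=0$. Equations \eqref{Kdef}, \eqref{bal} and \eqref{BX} give
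\begin{equation}\label{total}
X=B+Q=X(0)+E-D-R,
\end{equation}
so Lemma \ref{lemRate} yields $K(t)=\int_0^t\kappa(s)\,ds$. By Lemma \ref{lemProd}(b) with $(G^s,b_0,\kappa)$, the measure $\nu_t$ has a density $b(t,\cdot)$ of the form \eqref{prod}. By Lemma \ref{lemProd}(a), these densities satisfy $(i)$ and the initial conditions, and $\tilde q(t,0)=\la(t)$ and $b(t,0)=\kappa(t)$ for every $t$.

Let $\varphi(t)=Q(t)-|\eta_t|$. By \eqref{bal} and Lemma \ref{lemProd}(c),
\[
\varphi(t)=\int_0^t\big(\langle h^r,\eta_s\rangle-\alpha(s)-\kappa(s)\big)\,ds .
\]
Where $\varphi(s)>0$ we have $\chi(s)=\infty$, and the integrand is $-\kappa(s)\le0$ a.e. Thus $\varphi\le0$ by \eqref{comp}, and $\eta_t[0,\chi(t)]=Q(t)$ by \eqref{quant}.

Take $w=\chi$, and define $q$ by $(ii)$ and \eqref{qzero}. Then $b$ and $q$ are densities of the pair \eqref{map}, and $B(t),Q(t),\sigma(t),\alpha(t)$ have the same values in both models. So $(iv)$ holds, $(iii)$ follows from \eqref{BX} and \eqref{idle}, and $(v)$ is \eqref{bal}. Finally, $q(0,\cdot)=q_0$ a.e.\ because $Q(0)=|\eta_0|$.
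\end{proof}

\begin{prop}\label{propWK}
Given a solution of Whitt's model, put $\eta_t(dx)=\tilde q(t,x)\,dx$, $\nu_t(dx)=b(t,x)\,dx$ and $X(t)=B(t)+Q(t)$. Then $(\eta,\nu,X)$ solves Kang-Ramanan's model, and \eqref{map} returns the given solution.
\end{prop}

\begin{proof}
By $(iii)$ and \eqref{idle}, equation \eqref{BX} holds, and $B(t),Q(t),\sigma(t)$ have the same values in both models. The function $b(\cdot,0)$ is locally integrable by $(v)$. By Lemma \ref{lemProd}(a), $\tilde q$ and $b$ have the form \eqref{prod}, with $a=\la$ and $a=b(\cdot,0)$ on $\RR_+$, respectively. Part (c) shows that $D$ is finite and $K(t)=\int_0^tb(s,0)\,ds$. Part (b) then gives both equations \eqref{transp}.

By $(ii)$ and \eqref{quant}, $\eta_t[0,w(t)]=Q(t)=\eta_t[0,\chi(t)]$. The two intervals are nested, so they differ by an $\eta_t$-null set. Hence $q(t,x)\,dx$ is the restriction of $\eta_t$ to $[0,\chi(t)]$. This gives \eqref{map} and shows that $\alpha$ is the same in both models, so $(v)$ is \eqref{bal}.
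\end{proof}

\begin{proof}[Proof of Theorem \ref{thmEq}]
The map \eqref{map} takes solutions to solutions by Proposition \ref{propKW}, and it is onto by Proposition \ref{propWK}. It is one-to-one because the input data determine $\eta$, the function $B(t,\cdot)$ determines $\nu_t$, and $X(t)=B(t,\infty)+Q(t,\infty)$.
\end{proof}

\begin{remark}
(The boundary conditions.) Proposition \ref{propWK} uses nothing from $(iv)$ except that $\tilde q(\cdot,0)=\la$ a.e., while Proposition \ref{propKW} delivers $(iv)$ at every $t$. So the theorem is unchanged if $(iv)$ is required only for almost every $t$.
\end{remark}

\begin{remark}\label{remIdle}
(The non-idling constraint.) Suppose that $Q(t)(1-B(t))=0$ is deleted from Definition \ref{defW}. The function $B(t)$ is still continuous by Lemma \ref{lemProd}, and so is $Q(t)$ by $(v)$. On the open set $\{B<1,\ Q>0\}$, the first and third lines of \eqref{qzero} force $\la=0$. If $\la>0$ a.e., this set is empty, and the deletion has no effect. This covers the case $\la>0$ used in the proof of \cite[Proposition 4.2]{KP}.

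For general $\la\ge0$ the constraint is needed. Take $\la=0$, $\bar G^s(x)=\bar G^r(x)=e^{-x}$, $w(t)=t+1$ and
\[
b(t,x)=e^{-x}\bone_{\{x\ge t\}},\qquad q(t,x)=\tilde q(t,x)=e^{-x}\bone_{\{t<x\le t+1\}} .
\]
Then $B(t)=\sigma(t)=e^{-t}$ and $Q(t)=\alpha(t)=(1-e^{-1})e^{-t}$. The initial state is admissible and every other condition of Definition \ref{defW} holds, but the servers empty while fluid waits. By Theorem \ref{thmWP}, Whitt's model would then have at least two solutions, and Kang-Ramanan's model exactly one.
\end{remark}

\section{Proof of Theorem \ref{thmWP}}\label{secWP}

By Theorem \ref{thmEq}, it suffices to treat Kang-Ramanan's model. Definition \ref{defKR} and the arguments of Section \ref{secEq} apply equally on a bounded time interval $[0,T]$. We prove existence and uniqueness there; uniqueness then makes the solutions for different $T$ consistent.

We obtain $K$ as the fixed point of a contraction. Long and Zhang \cite[Section 3]{LZ} use a contraction in one regime and monotonicity of the abandonment rate in the other. Here monotonicity supplies the contraction estimate itself, so the regimes need not be separated. We use Bielecki's exponentially weighted norm and Carath\'eodory's existence theorem \cite[\S1]{Fil}. The latter states that if $F:[0,T]\times\RR\to\RR$ is measurable in $t$, continuous in $z$ for a.e.\ $t$, and dominated by an integrable function of $t$, then $z'=F(t,z)$ has an absolutely continuous solution on $[0,T]$ for each initial value.

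The process $\eta$ is fixed by Lemma \ref{lemProd}(b). Define
\[
\rho(t,z)\doteq\int\bone_{\{\eta_t[0,x]<z-1\}}\,h^r(x)\,\eta_t(dx).
\]
For $x<H^r$, the inequality $\eta_t[0,x]<X(t)-1$ is equivalent to $x<\chi(t)$. So the abandonment rate in Definition \ref{defKR} is $\alpha(t)=\rho(t,X(t))$. The function $\rho$ is measurable in $t$, nondecreasing in $z$, and zero for $z\le1$. It is bounded by $\langle h^r,\eta_t\rangle$, which is integrable on $[0,T]$ by Lemma \ref{lemProd}(c). When this bound is finite, $\rho(t,\cdot)$ is continuous by dominated convergence, since each level set of $x\mapsto\eta_t[0,x]$ is $\eta_t$-null.

Let $\sK$ be the set of continuous nondecreasing functions $K$ on $[0,T]$ with $K(0)=0$. It is complete under $\|K\|\doteq\max_{t\le T}e^{-t}|K(t)|$. For $K\in\sK$ put
\[
D_K(t)\doteq\int_{[0,H^s)}\frac{G^s(x+t)-G^s(x)}{\bar G^s(x)}\,\nu_0(dx)+\int_0^tG^s(t-u)\,dK(u).
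\]
By Tonelli's theorem, $D_K$ is the indefinite integral of a nonnegative function, and its last term equals $\int_0^tK(t-x)g^s(x)\,dx$. If $(\nu,G^s,K)$ satisfies \eqref{transp}, then $\psi=1$ gives
\begin{equation}\label{mass}
|\nu_t|=B_0+K(t)-D_K(t).
\end{equation}
By Carath\'eodory's theorem there is a solution $X$ of
\begin{equation}\label{ode}
X=X(0)+E-D_K-R,\qquad R(t)=\int_0^t\rho(s,X(s))\,ds .
\end{equation}
Set
\begin{equation}\label{Phi}
\Phi K\doteq (X\wedge1)-B_0+D_K=\min\{Q_0+E-R,\ 1-B_0+D_K\}.
\end{equation}
By Lemma \ref{lemRate} with $\sigma=D_K'$ and $\alpha=\rho(\cdot,X(\cdot))$, the function $\Phi K$ is the indefinite integral of a function $\kappa\ge0$. In particular $\Phi K\in\sK$.

\begin{lemma}\label{lemContr}
For each $K\in\sK$ the solution of \eqref{ode} is unique, and $\Phi$ is a contraction on $\sK$ with constant $c\doteq\int_0^\infty e^{-x}g^s(x)\,dx<1$.
\end{lemma}

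\begin{proof}
Take $K_1,K_2\in\sK$ and any corresponding solutions $(X_1,R_1)$ and $(X_2,R_2)$ of \eqref{ode}. Fix $t\le T$ and let $m=c\,e^t\|K_1-K_2\|$. For $u\le t$,
\[
|D_{K_1}(u)-D_{K_2}(u)|\le\int_0^u|K_1(u-x)-K_2(u-x)|\,g^s(x)\,dx\le m .
\]
At points of $[0,t]$ where $R_1-R_2>m$, equation \eqref{ode} therefore gives $X_1<X_2$. Since $\rho$ is nondecreasing in $z$, we have $(R_1-R_2)'\le0$ at almost all such points. By \eqref{comp} and symmetry, $|R_1-R_2|\le m$ on $[0,t]$. The case $K_1=K_2$ gives uniqueness. In general, each entry of the minimum in \eqref{Phi} changes by at most $m$, so $|\Phi K_1(t)-\Phi K_2(t)|\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmWP}]
By Lemma \ref{lemContr}, $\Phi$ has a unique fixed point $K$. Write $K(t)=\int_0^t\kappa(s)\,ds$ with $\kappa\ge0$. Let $X$ solve \eqref{ode}, and let $\nu$ be given by Lemma \ref{lemProd} with $(G^s,b_0,\kappa)$, so that \eqref{transp} holds. Comparing Lemma \ref{lemProd}(c) with \eqref{mass} gives $D=D_K$ and \eqref{Kdef}. The equation $K=\Phi K$ now reads \eqref{BX}, and \eqref{ode} becomes \eqref{bal}. So $(\eta,\nu,X)$ is a solution.

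Conversely, take any solution. Its entry process $K$ lies in $\sK$, as shown in the proof of Proposition \ref{propKW}. By \eqref{Kdef} and \eqref{mass}, $D=D_K$. Hence $X$ solves \eqref{ode} by \eqref{total}, and $K=\Phi K$ by \eqref{Kdef} and \eqref{BX}. Thus $K$ is the unique fixed point. It determines $\nu$ through \eqref{transp} and $X$ through Lemma \ref{lemContr}.
\end{proof}

\end{document}
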